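# Limits to the Accuracy of Maximum Entropy Approximation of Small Sample Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate a maximum entropy (maxent) approximation with $2K$ moments, $K\ge2$, can be for a sum of $n$ independent and identically distributed variables. If $n>2K$ and the sum lies at Kolmogorov distance $\delta$ from the normal family, then every distribution of the maxent form has Kolmogorov error at least $\exp(-C/\delta^2)$. The constant depends only on $K$, and no moment or smoothness condition is needed. For small $\delta$ the bound is attained, up to the value of $C$, by infinitely divisible laws, and hence at all sample sizes at once. If the summand law is fixed and has $2K$ finite moments, the error is at least a constant times $n^{1-2K}$ for all large $n$, unless its first $4K$ moments are those of a normal law. We construct laws that attain this rate for $K=2,3$, and the rate $n^{2-2K}$ for larger $K$. A version of the second lower bound holds in total variation in every dimension.

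## 1 Introduction

Corrections to the normal approximation are used when a sample is too small for the central limit theorem to be trusted. They are usually justified by upper bounds on their errors as the sample size grows. Such bounds do not say what a method can achieve at a given sample size, or for the populations that suit it best. Methods differ greatly in this respect. The renormalized saddlepoint approximation, for instance, is exact for gamma and inverse Gaussian means (Daniels, 1980).

Let $Y_1,\dots,Y_n$ be an iid sample with mean zero and unit variance, and let $F_n$ be the distribution function of $X_n=n^{-1/2}\sum Y_i$. The Edgeworth expansion multiplies the normal density by a polynomial. Field and Hampel (1982) place the polynomial in the exponent. Wu and Wang (2006) keep the exponential form
$$
g(x)=e^{-P(x)},\qquad \deg P\le 2K, \tag{1}
$$
and choose $P$ to reproduce the first $2K$ moments of $X_n$. This is the maxent approximation. For $n>2K$, under moment and integrability assumptions, they state an error bound $o(n^{1-K})$. In their experiments the method often does better than the Edgeworth expansion.

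In this study, we ask how far that accuracy can be improved under the most favorable choice of population. We give two answers.

The first holds at every sample size $n>2K$. Among all populations for which $F_n$ is at Kolmogorov distance at least $\delta$ from every normal law, the infimum of the maxent error lies between
$$
\exp(-C/\delta^2)\quad\text{and}\quad\exp(-c/\delta^2)
$$
for small $\delta$. Both constants depend only on $K$. In particular, for $n>2K$ the approximation is exact only for normal samples.

The second concerns a fixed population with $2K$ finite moments. Unless its first $4K$ moments are normal, the error is at least $cn^{1-2K}$ for all large $n$. With four moments the resulting limit is $n^{-3}$, and with six it is $n^{-5}$. Both limits are attained, whereas the orders stated by Wu and Wang are $o(n^{-1})$ and $o(n^{-2})$. For $K\ge4$ our examples reach $n^{2-2K}$, which leaves a gap of one factor of $n$.

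Both lower bounds apply to every density of the form (1), however its coefficients are chosen. They therefore also cover the normalized exponential Edgeworth expansion whenever it is integrable. We know of no earlier bounds of either kind.

Section 2 reviews related work and the tools we use. Section 3 gives the small sample bound and Section 4 the asymptotic bound. Section 5 presents the examples, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Background

Fix $K\ge2$ and put $m=2K$. Let $\mathcal E$ be the set of probability laws with a density of the form (1). At most one member of $\mathcal E$ shares the first $m$ moments of a law $F$. When it exists, it maximizes entropy under these constraints, and we denote it by $F^*$. Write
$$
\|F-G\|=\sup_x|F(x)-G(x)|,\qquad \delta(F)=\inf\{\|F-G\|:G\text{ normal}\}.
$$
The letters $c,C$ denote positive constants that may change from line to line.

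Barron and Sheu (1991) give upper bounds for such exponential families on a bounded interval as the degree grows. Harremoës (2005) interprets the Edgeworth expansion as a linearization of the maxent density. For the saddlepoint method, the exact cases are determined by Daniels (1980) and Blæsild and Jensen (1985). That a fast rate of approximation forces moments to be finite is familiar for Edgeworth expansions from Ibragimov (1967).

The closest results to our small sample bound are stability theorems for the normal law. Sapogov (1951) shows that the independent components of a nearly normal sum are nearly normal. The rate is $1/\sqrt{\log(1/\varepsilon)}$, and Maloshevskii (1968) shows that it is sharp. Bobkov, Chistyakov and Götze (2013) treat identically distributed components. Sapogov (1979) studies laws whose *characteristic function* is nearly the exponential of a polynomial. In our problem the *density* has this form, and nearness of the sum to a normal law is the conclusion.

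We borrow Sapogov's use of truncation and entire functions. We also use the known passage from a zero-free disk to a normal approximation; see Michelen and Sahasrabudhe (2019), Eremenko and Fryntov (2021), and Dinh et al. (2021). Our task is to produce the zero-free disk.

The starting point is the integration by parts of Stein's method (Stein et al., 2004). If $G$ has density $e^{-P}$, then $\int(P'\psi-\psi')\,dG=0$ whenever $\psi e^{-P}$ and its derivative are integrable. Hence, for any law $F$,
$$
\Big|\int(P'\psi-\psi')\,dF\Big|\le\|F-G\|\int|(P'\psi-\psi')'|\,dx. \tag{2}
$$

Besides textbook facts found in Feller (1971), we use the following results.

**(a) Heilmann and Lieb (1972).** Suppose a graph on $2\ell$ vertices has nonnegative edge weights, with sum at most $W$ at each vertex. Let $w(M)$ be the product of the weights in a matching $M$. Then all zeros of $\sum_M(-1)^{|M|}w(M)x^{2\ell-2|M|}$ are real and lie in $[-2\sqrt W,2\sqrt W]$.

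**(b) Jörgens (1954), Calabi (1958), Pogorelov (1972).** A smooth convex function on $\mathbb R^d$ whose Hessian has determinant one is a quadratic polynomial.

**(c) Petrov (1975, Chapter VII), Daniels (1954).** Let $Y_1$ be standardized, with a bounded, compactly supported density. Put $\eta=n^{-1/2}$ and let $\phi$ be the standard normal density. For each $r$, the density $f_n$ of $X_n$ satisfies
$$
\Big|f_n(x)-\phi(x)\Big(1+\sum_{1\le j<r}\eta^jQ_j(x)\Big)\Big|\le C\eta^r(1+|x|)^{-r-2}, \tag{3}
$$
where the $Q_j$ are the Edgeworth polynomials. Let $I$ be the Legendre transform of the cumulant generating function. For fixed $x$ there is also the asymptotic expansion
$$
f_n(x)\sim(2\pi)^{-1/2}e^{-nI(\eta x)}I''(\eta x)^{1/2}\Big(1+\sum_{j\ge1}\eta^{2j}d_j(\eta x)\Big), \tag{4}
$$
with functions $d_j$ analytic near zero.

## 3 Small sample properties

In this section the summands are arbitrary, and all constants depend only on $K$.

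Let $F$ be the law of a sum $S$ of $n>m$ iid variables. Suppose that $G\in\mathcal E$ and $\|F-G\|\le e^{-R^2}$, with $R$ large. Put $N=m+1$ and $\alpha=1/(20N)$. After an affine change of variable,
$$
G(-1)=\alpha/4,\qquad G(1)=1-\alpha/4,
$$
so that $\Pr(|S|\le1)\ge1-\alpha$.

Group the summands as $S=Z_0+Z_1+\dots+Z_N$. Here $Z_1,\dots,Z_N$ each contain $k=\lfloor n/N\rfloor$ summands, and $Z_0$ contains fewer than $N$. Conditioning on $S-Z_1$ shows that $Z_1$ lies in some interval of length two with probability at least $1-\alpha$. We shift $Z_1,\dots,Z_N$ by a common constant, and compensate in $Z_0$, so that $\Pr(|Z_1|\le1)\ge1-\alpha$.

Two lemmas prepare the main result. The first shows that the approximation itself forces normal tail bounds.

**Lemma 1.** *For $0\le i\le N$ and $0\le y\le R$, we have $\Pr(|Z_i|>y)\le Ce^{-cy^2}$.*

Put $\tilde Z_i=Z_i1\{|Z_i|\le R\}$ and $M_i(z)=Ee^{z\tilde Z_i}$. The product $M_0M_1^N$ nearly solves a linear differential equation of order less than $m$. A zero of $M_1$ would give this product a zero of too high an order.

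**Lemma 2.** *There is $\gamma>0$ such that, for all large $R$, $M_1$ has no zero in $|z|\le\gamma R$.*

**Theorem 1.** *Let $K\ge2$. There is $C=C(K)$ such that, if $F$ is the law of a sum of $n>2K$ iid real random variables and $\delta(F)>0$, then*
$$
\|F-G\|\ge\exp\{-C/\delta(F)^2\}\qquad\text{for every }G\in\mathcal E.
$$

A sample size of order $K$ is necessary. Let each summand be a fair Bernoulli variable plus an independent $N(0,\sigma^2/n)$ variable. Put $\omega(x)=\prod_{j=0}^n(x-j)$, and let $l_j$ be the Lagrange basis at $0,\dots,n$. Take
$$
P=\frac{\omega^2}{2\sigma^2}\sum_j\frac{l_j^2}{\omega'(j)^2}-\sum_jl_j\log\binom nj+\text{const}.
$$
The first term vanishes only at $0,\dots,n$, and is asymptotic to $(x-j)^2/(2\sigma^2)$ near $j$. Laplace's method gives $\|F-G\|\to0$ as $\sigma\to0$, while $\delta(F)$ stays away from zero. Since $\deg P=4n+2$, the conclusion of Theorem 1 fails when $2n+1\le K$.

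## 4 Asymptotic properties

A population that does not change with $n$ obeys a much stronger restriction. We state it in any dimension $d$.

Let $Y_1$ have mean zero and identity covariance matrix. Let $\mathcal E$ consist of the laws with density $e^{-P}$ on $\mathbb R^d$, where $P$ has total degree at most $2K$. Let $\varepsilon_n$ be the distance from the law of $X_n$ to $\mathcal E$. We use the Kolmogorov distance if $d=1$ and the total variation distance if $d\ge2$.

**Theorem 2.** *Suppose $K\ge2$ and $E|Y_1|^{2K}<\infty$. Put $r=2(d+1)(K-1)+2$. If*
$$
\liminf_{n\to\infty}n^{r/2}\varepsilon_n=0,
$$
*then $E|Y_1|^{r+2}<\infty$, and all moments of $Y_1$ through order $r+2$ are standard normal. In particular, for $d=1$, either the first $4K$ moments are normal, or there is $c>0$, depending on the law and on $K$, with*
$$
\varepsilon_n\ge cn^{1-2K}\qquad\text{for all large }n.
$$

The exception cannot be removed. If the first $4K$ moments are normal and Cramér's condition holds, the normal approximation already has error $o(n^{1-2K})$. In that case the maxent approximation is the normal law itself.

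Expansion (4) suggests the reason for the theorem. A very accurate approximation would require both $I$ and $\log I''$ to be polynomials, which forces $I$ to be quadratic. The proof gives a finite-order form of this obstruction that needs neither a density nor exponential moments.

## 5 Examples

Our first example shows that Theorem 1 is sharp uniformly in $n$. We construct an infinitely divisible law that is exponentially close to a quartic maxent density. The logarithm of the Laplace transform of that density has a divergent expansion, and we truncate it after many terms. Result (a) and the next lemma show that the truncated series has a nonnegative Lévy measure.

**Lemma 3.** *Let $v=1/(s^2-1)$, $\ell\ge1$ and $\theta_1,\dots,\theta_\ell\in[-1,1]$. Then*
$$
v^{2\ell}\prod_{i=1}^\ell(v+\theta_i)=\int_0^\infty e^{-sy}q(y)\,dy,\qquad s>1,
$$
*where $yq(y)\ge-C^\ell$ for all $y>0$ and $C$ is an absolute constant.*

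**Theorem 3.** *Let $K\ge2$. For every sufficiently small $h>0$ there is an infinitely divisible law $F$, with all moments finite, such that $F^*$ exists and*
$$
c\sqrt h\le\delta(F)\le C\sqrt h,\qquad\|F-F^*\|\le e^{-c/h}.
$$
*The constants depend only on $K$.*

Such an $F$ is the law of a sum of $n$ iid variables for every $n$. Theorems 1 and 3 thus give the two-sided estimate in the introduction.

With $h=1/n$, the summand laws in the construction converge, together with all their moments, to a fixed skewed law, and the maxent error is at most $e^{-cn}$. Theorem 2 therefore depends on the population being exactly fixed.

Our second example concerns fixed populations.

**Theorem 4.** *Put $e_2=3$, $e_3=5$, and $e_K=2K-2$ for $K\ge4$. For each $K\ge2$ there is a symmetric, bounded, compactly supported density of unit variance with the following properties. Its first $2K$ moments are not all normal. For large $n$ the maxent density $f_n^*$ of $X_n$ exists, and*
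$$
\sup_x|f_n(x)-f_n^*(x)|+\int|f_n-f_n^*|=O(n^{-e_K}).
$$

By Theorem 2, the Kolmogorov errors for $K=2,3$ have exact orders $n^{-3}$ and $n^{-5}$. For the same two populations, the Edgeworth expansions through order $n^{1-K}$ have errors of exact order $n^{-2}$ and $n^{-3}$. Indeed, their fourth cumulant $\kappa_4$ is nonzero, and the leading coefficient of the first omitted polynomial $Q_{2K}$ is $\kappa_4^K/(K!\,24^K)$.

## 6 Conclusion

For $n>2K$, the best possible maxent error at a small distance $\delta$ from normality is $\exp\{-\Theta(\delta^{-2})\}$, uniformly in the sample size. For a fixed population whose maxent approximation is not simply the normal law, the best rate is $n^{-3}$ with four moments and $n^{-5}$ with six.

Two questions remain open. For $K\ge4$ we have only placed the best exponent between $2K-2$ and $2K-1$. We have also not decided whether Theorem 1 holds for $K/2\le n\le2K$.

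## Appendix A

**Proof of Lemma 1.** Let $g=e^{-P}$ be the density of $G$, and let $B=\max_{[-3,3]}P''$. For $|x|\le1$ we have $P(x+2)+P(x-2)\le2P(x)+4B$. Hence $g(x+2)+g(x-2)\ge2e^{-2B}g(x)$. Integration over $[-1,1]$ gives $\alpha/2\ge2e^{-2B}(1-\alpha/2)$, so
$$
\max_{[-3,3]}P''\ge1. \tag{5}
$$
A union bound gives, for $1\le j\le N$,
$$
\Pr(|S-Z_1-\dots-Z_j|\le N+1)\ge1-(N+1)\alpha\ge1/2. \tag{6}
$$

Let $L_0\le L\le R$, with $L_0$ a large constant, and suppose $p=\Pr(Z_1\ge L)>0$. Put $u=p/(3N)$ and $\lambda=1+1/(2N)$. Divide $[L,\infty)$ into the windows $[L\lambda^i,L\lambda^{i+1})$. We construct intervals $J_1,\dots,J_N$ in one of two ways.

- If some window $[w,\lambda w)$ has $Z_1$-probability at least $u$, take $J_j=[jw-N-1,\ j\lambda w+N+1]$. Requiring $Z_1,\dots,Z_j$ to lie in that window and using (6) gives $\Pr(S\in J_j)\ge u^j/2$.
- Otherwise, going from left to right, form $N$ unions of consecutive windows, each of probability in $[u,2u)$, skipping one window after each union. This is possible because each step uses probability less than $3u$. Enlarge the unions by $N+1$ on both sides to obtain the $J_j$. Then (6) with $j=1$ gives each of them $F$-probability at least $u/2$.

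In both cases the $J_j$ lie in $[L/2,\infty)$, have length at least one, and satisfy $\inf J_{j+1}\ge(1+c)\sup J_j$. Each has $F$-probability at least $u^N/2$.

If $u^N\le8e^{-R^2}$, then $p\le Ce^{-L^2/N}$, as required. Otherwise each $J_j$ has $G$-probability at least $u^N/4=:e^{-H}$. It then contains a point where $P(x)\le H+x$, since $\int_0^\infty e^{-H-x}dx=e^{-H}$. It also contains a point where $P\ge0$, since its length is at least one. By continuity there is $x_j\in J_j$ with $0\le P(x_j)\le H+x_j$.

The $m+1$ nodes $x_j$ grow geometrically, so their $j$th Lagrange polynomial is bounded by $Cx_1/x_j$ on $[-x_1,x_1]$. Thus $|P|\le C(H+x_1)$ on that interval. Markov's inequality for polynomials and (5) give $1\le C(H+x_1)/x_1^2$. For large $L_0$ this implies $H\ge cL^2$, and so $p\le Ce^{-cL^2}$. Reflection handles the left tail, and enlarging $C$ handles $y<L_0$.

It remains to treat $Z_0$. Let primes denote independent copies, and let $Y$ be one summand. Since $Z_1-Z_1'$ is $Y-Y'$ plus an independent symmetric variable,
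$$
\Pr(|Y-Y'|\ge y)\le2\Pr(|Z_1-Z_1'|\ge y). \tag{7}
$$
Using (6) with $j=N$, and then (7),
$$
\Pr(|Z_0|>y+N+1)\le2\Pr(|Z_0-Z_0'|>y)\le8N\Pr\big(|Z_1|\ge y/(2N)\big).\qquad\blacksquare
$$

**Proof of Lemma 2.** Write $P'=\sum_{l=0}^{m-1}a_lx^l$ and $a_*=\max_{l\ge1}|a_l|$. By (5), $a_*\ge c$. The density $g$ is not monotone on $[-3,3]$, because $[-1,1]$ has more mass than either adjacent interval of length two. So $P'$ has a zero there, and $|a_0|\le Ca_*$.

Let $\tilde S=\sum\tilde Z_i$ and $D=(N+1)R$, so that $|\tilde S|\le D$. By Lemma 1, the law of $\tilde S$ is within $Ce^{-c_1R^2}$ of $G$. Its moment generating function is $M=M_0M_1^N$.

Suppose $M_1(z_0)=0$ with $|z_0|\le\gamma R$, and put $u_j=M^{(j)}(z_0)$. Then
$$
u_0=\dots=u_m=0,\qquad|u_j|\le D^je^{D|z_0|}.
$$
Apply (2) to $\psi(x)=\chi(x/D)x^je^{z_0x}$, where $\chi$ is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. The integral on the right of (2) is at most $Ca_*R^C(j+1)^2(2D)^je^{2D|z_0|}$. For small $\gamma$ and large $R$ we obtain, for all $j\ge1$,
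$$
\Big|\sum_la_lu_{j+l}-z_0u_j-ju_{j-1}\Big|\le a_*(3D)^je^{-c_1R^2/2}. \tag{8}
$$

Choose $\lambda\in[3D,C_2R]$ so that one of the numbers $|a_l|\lambda^l$, $1\le l<m$, is at least $4m$ times each of the others. Each pair of nonzero coefficients excludes an interval of length at most $2\log(4m)$ for $\log\lambda$. Hence this is possible with $C_2$ depending only on $m$. Call the dominant number $T=|a_{l_0}|\lambda^{l_0}$. It satisfies $T\ge a_*\lambda$.

As in the Wiman–Valiron method, consider the maximal term $U=\max_j|u_j|\lambda^{-j}$, attained at an index $\nu>m$. From $1=M(0)=\sum u_j(-z_0)^j/j!$ we get
$$
e^{-\lambda|z_0|}\le U\le3^{-\nu}e^{D|z_0|}.
$$
In particular, $\nu\le2\lambda|z_0|$. Take $j=\nu-l_0$ in (8) and divide by $\lambda^j$. This gives
$$
\big(\tfrac34T-|a_0|-3|z_0|\big)U\le a_*e^{-c_1R^2/2}.
$$
For small $\gamma$ and large $R$, we have $|a_0|+3|z_0|\le a_*\lambda/4\le T/4$. Therefore
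$$
\tfrac12\lambda e^{-C_2\gamma R^2}\le\tfrac12\lambda U\le e^{-c_1R^2/2}.
$$
This is impossible if $C_2\gamma<c_1/2$. ∎

**Proof of Theorem 1.** It suffices to show that $\|F-G\|\le e^{-R^2}$ implies $\delta(F)\le C/R$. We may assume that $R$ is large.

By Lemma 1, $|M_1(z)|\le Ce^{C|z|^2}$, and the mean $\mu$ and variance $\sigma^2$ of $\tilde Z_1$ are bounded. The normalization of $G$ gives $\Pr(|S-S'|\ge2)\ge\alpha^2/25$. On the other hand, (7) and Chebyshev's inequality give
$$
\Pr(|S-S'|\ge2)\le3N\Pr(|Z_1-Z_1'|\ge1/N)\le C\sigma^2+Ce^{-cR^2}.
$$
Hence $\sigma\ge c$.

By Lemma 2, $\log M_1$ is analytic in $|z|\le\gamma R$, with real part at most $CR^2$. Carathéodory's inequality bounds its $j$th Taylor coefficient by $CR^2(\gamma R)^{-j}$. Thus
$$
\log M_1(it)=i\mu t-\sigma^2t^2/2+O(|t|^3/R),\qquad|t|\le\gamma R/2.
$$
The characteristic function of $Z_1$ differs from $M_1(it)$ by $O(e^{-cR^2})$. On $|t|\le\gamma'R$, with $\gamma'$ small, their continuous logarithms therefore differ by $O(e^{-cR^2/2})$.

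Up to a linear term, the logarithm of the characteristic function of $S$ is $n/k$ times that of $Z_1$, and $N\le n/k\le2N$. Put $\tau^2=n\sigma^2/k$ and reduce $\gamma'$ if necessary. For some real $b$ we obtain
$$
|Ee^{it\tilde S}-e^{ibt-\tau^2t^2/2}|\le C|t|^3R^{-1}e^{-\tau^2t^2/4}+Ce^{-cR^2},\qquad|t|\le\gamma'R. \tag{9}
$$
Lemma 1 also gives $|Ee^{it\tilde S}-1|\le C|t|$. With (9), this shows that $|e^{ibt}-1|\le1$ on a fixed interval around zero, so $|b|\le C$. The left side of (9) is therefore also at most $C|t|$.

Apply Esseen's smoothing inequality, using the last bound for $|t|\le1/R$ and (9) for $1/R<|t|\le\gamma'R$. It places the law of $\tilde S$, and hence $F$, within $C/R$ of $N(b,\tau^2)$. ∎

**Proof of Theorem 2.** Put $\eta=n^{-1/2}$, and note that $r$ is even and $r\ge m$. We work along a subsequence on which some $G_n\in\mathcal E$ has error $o(\eta^r)$. Write its density as $e^{-P}$, with $\nabla P=\sum_{|\alpha|<m}a_\alpha x^\alpha$ and $a_\alpha\in\mathbb R^d$. In this proof $\alpha$ is a multi-index.

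We consider functions of $z=it$, $t\in\mathbb R^d$, and take derivatives in $z$. Write $u_n=O_w(\epsilon_n)$ if $\int w(t)u_n(it)\,dt=O(\epsilon_n)$ for every $w\in C_c^\infty$, and define $o_w$ in the same way. These relations are preserved by distributional differentiation and by multiplication by fixed polynomials. For polynomials of bounded degree they are equivalent to the same bounds on the coefficients.

*Step 1: a differential equation.* Let $M_n(z)=Ee^{z\cdot X_n}$ and $\nu_\alpha=\partial^\alpha M_n/M_n$. We have $M_n\to e^{z\cdot z/2}$ locally in $C^m$. For $w\in C_c^\infty$ put
$$
\psi(x)=\int\frac{w(t)}{M_n(it)}e^{it\cdot x}\,dt.
$$
After multiplication by $(1+|x|)^m$, the function $\psi$ and its first two derivatives are bounded in $L^\infty$ and in $L^2$, uniformly in large $n$. So $\psi\nabla P-\nabla\psi$ has supremum at most $C(1+|a|)$, where $|a|=\max|a_\alpha|$. For $d=1$ its total variation obeys the same bound, by the Cauchy–Schwarz inequality. Its $G_n$-integral is zero. Taking its expectation at $X_n$ gives
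$$
\sum a_\alpha\nu_\alpha-z=o_w\big((1+|a|)\eta^r\big).
$$
The $\nu_\alpha$ converge locally uniformly to a basis of the polynomials of degree less than $m$. Testing against a dual basis shows that $|a|$ is bounded. Hence
$$
\sum a_\alpha\nu_\alpha-z=o_w(\eta^r). \tag{10}
$$

*Step 2: the coefficients.* Suppose $E|Y_1|^s<\infty$, where $s$ is even and $m\le s\le r+2$. Let $\Lambda(\theta)=\log Ee^{\theta\cdot Y_1}$ for small imaginary $\theta$, and let $\Lambda_s$ be its Taylor polynomial of degree $s$. The function
$$
\rho(z)=n(\Lambda-\Lambda_s)(\eta z)
$$
and its derivatives through order $m$ are $o(\eta^{s-2})$, locally uniformly. Define the polynomials
$$
\mu_\alpha(\theta,h)=e^{-\Lambda_s/h}(h\partial_\theta)^\alpha e^{\Lambda_s/h},\qquad\tilde\nu_\alpha(z)=\eta^{-|\alpha|}\mu_\alpha(\eta z,\eta^2).
$$
The function $\tilde\nu_\alpha$ is $\nu_\alpha$ with $\Lambda$ replaced by $\Lambda_s$. Thus $\nu_\alpha-\tilde\nu_\alpha=o(\eta^{s-2})$.

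Choose $b_\alpha(h)\in\mathbb R^d$ so that
$$
\Delta(\theta,h)=\sum_{|\alpha|<m}b_\alpha(h)\mu_\alpha(\theta,h)-\theta
$$
has no terms of degree less than $m$ in $\theta$. Since $\mu_\alpha(\theta,0)=(\nabla\Lambda_s)^\alpha=\theta^\alpha+\text{higher terms}$, this linear system is unitriangular at $h=0$. Its solution is analytic near $h=0$, and $(b_\alpha(0))_{|\alpha|=1}$ is the identity matrix.

By (10), coefficient by coefficient,
$$
\sum\big(a_\alpha-\eta^{|\alpha|-1}b_\alpha(\eta^2)\big)\tilde\nu_\alpha+\eta^{-1}\Delta(\eta z,\eta^2)=\sum a_\alpha\tilde\nu_\alpha-z=o(\eta^{s-2}).
$$
Comparing first the terms of degree less than $m$, and then the others, gives
$$
a_\alpha=\eta^{|\alpha|-1}b_\alpha(\eta^2)+o(\eta^{s-2}),\qquad\Delta(\eta z,\eta^2)=o(\eta^{s-1}). \tag{11}
$$
In particular, $a_\alpha=O(\eta^{|\alpha|-1})$ for $|\alpha|\ge1$, and $(a_\alpha)_{|\alpha|=1}$ is the identity plus $O(\eta^2)$.

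*Step 3: two more moments.* Suppose also that $s\le r$. We expand $\nu_\alpha-\tilde\nu_\alpha$ in $\rho$. For $|\alpha|=1$ it equals $\partial^\alpha\rho$. For $|\alpha|=2$, with indices $i,j$, it equals
$$
\partial_i\partial_j\rho+z_i\partial_j\rho+z_j\partial_i\rho+o(\eta^{s-1}).
$$
For $|\alpha|\ge3$ its product with $a_\alpha$ is $o(\eta^s)$. So (10) becomes
$$
\nabla\rho+\eta\mathcal D\rho=z-\sum a_\alpha\tilde\nu_\alpha+O_w(\eta^s), \tag{12}
$$
where $\mathcal D\rho$ is a combination of the $\partial_i\partial_j\rho$ and $z_i\partial_j\rho$ with bounded coefficients. In the polynomial on the right, the coefficients of degree $j\ge1$ are $O(\eta^{j-1})$.

Let $\Pi_j$ stand for any polynomial of degree at most $j$, possibly depending on $n$. Since $\eta\mathcal D\rho=o(\eta^{s-1})$, equation (12) gives $\nabla\rho=\Pi_{s-1}+O_w(\eta^{s-1})$. Hence $\mathcal D\rho=\Pi_s+O_w(\eta^{s-1})$. A second use of (12) gives
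$$
\nabla\rho=\Pi_s+O_w(\eta^s).
$$
Also, locally uniformly,
$$
nEe^{\eta z\cdot Y_1}=ne^{\Lambda_s(\eta z)+\rho/n}=\Pi_{s+1}+\rho+O(\eta^s).
$$
It follows that $\partial_j^{s+2}\big(nEe^{\eta z\cdot Y_1}\big)=O_w(\eta^s)$ for each coordinate $j$. Test this against a $w$ whose transform $\hat w(y)=\int w(t)e^{it\cdot y}dt$ is nonnegative, with $\hat w(0)=1$. The result is
$$
E\big[Y_{1j}^{s+2}\,\hat w(\eta Y_1)\big]=O(1).
$$
Fatou's lemma gives $E|Y_1|^{s+2}<\infty$. Starting from $s=m$, we reach $s=r+2$.

*Step 4: the cumulants.* Take $s=r+2$. By (11), $\Delta$ has no monomial $\theta^\beta h^j$ with $|\beta|+2j\le r+1$. Put
$$
t=\nabla\Lambda_s(\theta),\qquad B(t)=\sum b_\alpha(0)t^\alpha,\qquad B_1(t)=\sum b_\alpha'(0)t^\alpha,
$$
now with $\theta$ real and small. The terms of orders $h^0$ and $h^1$ in $\Delta$ give
$$
B(t)=\theta+O(|t|^{r+2}),\qquad B_1(t)+\tfrac12\sum_{i,j}\partial_i\partial_j\Lambda_s(\theta)\,\partial_i\partial_jB(t)=O(|t|^r). \tag{13}
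$$
The map $t\mapsto\theta$ is the gradient of the local Legendre transform of $\Lambda_s$. Hence $B=\nabla p$, where $p$ is the Taylor polynomial of degree $m$ of that transform. Moreover, $\nabla^2\Lambda_s=(\nabla^2p)^{-1}+O(|t|^{r+1})$.

Let $A=\det\nabla^2p$. By the formula for the derivative of a determinant, the second relation in (13) becomes
$$
2AB_1+\nabla A=O(|t|^r).
$$
The left side is a polynomial of degree at most $d(m-2)+m-1=r-1$, so it vanishes identically. Comparing degrees gives $B_1=0$ and $A\equiv1$.

Since $\nabla^2p$ is the identity at zero and is nowhere singular, $p$ is convex. By (b), $B(t)=t$. The first relation in (13) now gives $\Lambda_{r+2}(\theta)=|\theta|^2/2$. ∎

## Appendix B

**Proof of Lemma 3.** Call the rational function $Q(s)$. Then $q(y)$ is the sum of the residues of $Q(s)e^{sy}$ at $s=\pm1$. On $|s|=2$ we have $|Q|\le1$, so $|q(y)|\le2e^{2y}$.

The residue at $-1$ has modulus at most $C^\ell$. The residue at $1$ is $e^yu_{3\ell-1}$, where
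$$
\sum u_k\sigma^k=e^{\sigma y}B(\sigma),\qquad B(\sigma)=(2+\sigma)^{-3\ell}\prod_i\big(1+\theta_i\sigma(2+\sigma)\big).
$$
On $|\sigma|\le1/4$ the function $B$ has no zeros and $|B'/B|\le C_1\ell$. The Taylor coefficients $\beta_i$ of $B'/B$ thus satisfy $|\beta_i|\le C_1\ell\,4^i$. Differentiation gives
$$
(k+1)u_{k+1}=yu_k+\sum_{i=0}^k\beta_iu_{k-i}.
$$
If $y\ge(2C_1+24)\ell$, then $u_{k+1}\ge8u_k>0$ for all $k<3\ell$. This follows by induction, since the earlier inequalities bound the modulus of the sum by $2C_1\ell u_k$.

Hence $u_{3\ell-1}\ge u_0=8^{-\ell}$, and $q(y)\ge8^{-\ell}e^y-C^\ell>0$ for $y\ge C_2\ell$. For smaller $y$ we have $yq(y)\ge-2C_2\ell e^{2C_2\ell}$. ∎

**Proof of Theorem 3.** Put
$$
V(u)=\frac{u^4}{12}-\frac{u^2}2,\qquad Z(x)=\int e^{(xu-V(u))/h}\,du.
$$
Let $U$ have density $e^{(6u-V(u))/h}/Z(6)$, and let $G\in\mathcal E$ be the law of $U/h$. Its moment generating function is $Z(6+\lambda)/Z(6)$.

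For $x>-2/3$, let $s=s(x)>1$ solve $s^3/3-s=x$. Put $v=1/(s^2-1)$ and $W(x)=xs-V(s)$. Then $s(6)=3$, $W'=s$ and $s'=v$.

*Step 1: expansion with an exponentially small remainder.* For complex $x$ near $6$, shifting the contour through $s$ gives $Z(x)=e^{W(x)/h}\sqrt{2\pi hv}\,J$, where
$$
J=(2\pi v)^{-1/2}\int e^{-y^2B(\sqrt h\,y)}dy,\qquad B(w)=\frac1{2v}+\frac{sw}3+\frac{w^2}{12}.
$$
At $x=6$ we have $B(w)=4+w+w^2/12\ge1$ for real $w$. So there is $\gamma>0$ such that $\operatorname{Re}B\ge1/2$ whenever $|x-6|\le\gamma$ and $|\operatorname{Im}w|\le\gamma$.

By Cauchy's estimate, the $i$th Taylor coefficient of $\zeta\mapsto e^{-y^2B(\zeta y)}$ at any real point is at most $(|y|/\gamma)^ie^{-y^2/2}$ in modulus. Odd powers of $\zeta$ integrate to zero. Thus, for every $k\ge1$,
$$
\Big|J-\sum_{\ell<k}J_\ell h^\ell\Big|\le(Ckh)^k,\qquad J_0=1,\qquad|J_\ell|\le(C\ell)^\ell.
$$
Take $k=\lfloor c_0/h\rfloor$, with $c_0$ a small constant. Define $L_\ell(s)$ by the formal identity $\sum_{\ell\ge1}L_\ell h^\ell=\log\sum_\ell J_\ell h^\ell$.

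The polynomial $\sum_{\ell<k}J_\ell\omega^\ell$ stays within $1/2$ of one on $|\omega|\le2h$. Cauchy's estimate for its logarithm gives $|L_\ell h^\ell|\le2^{-\ell}$ for $\ell<k$, and a remainder $O(2^{-k})$. Uniformly in $|x-6|\le\gamma$,
$$
\log Z(x)=\tfrac12\log(2\pi h)+\frac{W(x)}h+L(s(x))+O(e^{-c/h}), \tag{14}
$$
where
$$
L(s)=\tfrac12\log v+\sum_{1\le\ell<k}h^\ell L_\ell(s).
$$

*Step 2: the form of $L_\ell$.* As a formal series, $J=E\exp(a\xi^3/6+b\xi^4/24)$, where $\xi$ is standard normal and
$$
a^2=4v^2(1+v)h,\qquad b=-2v^2h.
$$
By Wick's formula and the exponential formula, $\log J$ is a sum over connected pairings of the half-edges at $i$ labeled vertices of degree three and $j$ labeled vertices of degree four. Each pairing has weight $a^ib^j/(i!\,j!\,6^i24^j)$.

We regard a vertex of degree four as a contracted edge between two vertices of degree three. Among $2\ell=i+2j$ labeled vertices of degree three, there are $(2\ell)!\,9^j/(i!\,j!\,2^j)$ ways to form $j$ disjoint edges that are not loops. Contracting them does not affect connectedness. Since $9/(2\cdot36\cdot3)=1/24$, it follows that
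$$
h^\ell L_\ell=\frac1{(2\ell)!\,6^{2\ell}}\sum_\Gamma\sum_Ma^{2\ell-2|M|}(b/3)^{|M|}.
$$
Here $\Gamma$ runs over the connected pairings on $2\ell$ vertices of degree three, and $M$ runs over the matchings of $\Gamma$.

Apply (a), ignoring loops and treating edge multiplicities as weights. For some $\lambda_i\in[0,12]$, the inner sum equals
$$
\prod_{i=1}^\ell(a^2+\lambda_ib/3)=(4h)^\ell v^{2\ell}\prod_{i=1}^\ell(v+1-\lambda_i/6).
$$
There are at most $(6\ell-1)!!$ pairings. So $L_\ell$ is a nonnegative combination of the functions in Lemma 3, with total weight at most $(C\ell)^\ell$. This formula defines $L_\ell$ for all $s>1$.

*Step 3: the infinitely divisible law.* Minus the derivative of $\frac12\log v$ is $s/(s^2-1)$, the Laplace transform of $\cosh y$. By Lemma 3, if $c_0$ is small enough,
$$
-L'(s)=\int_0^\infty e^{-sy}\kappa(y)\,dy,\qquad\kappa(y)\ge\cosh y-\sum_{1\le\ell<k}(C\ell h)^\ell\ge\tfrac12.
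$$
Define $\tilde L$ by $\tilde L(3)=L(3)$ and
$$
-\tilde L'(s)=-L'(s)+\int_0^1e^{-sy}p(y)\,dy.
$$
Choose the polynomial $p$, of degree less than $m$, so that $\Psi=W/h+\tilde L\circ s$ and $\log Z$ have the same derivatives of orders $1,\dots,m$ at $6$. The map from $p$ to the changes in these derivatives is a fixed linear isomorphism, because $s'(6)\ne0$ and the moment matrix of $e^{-3y}dy$ on $[0,1]$ is nonsingular. By (14), $p=O(e^{-c/h})$. For small $h$, therefore, $-\tilde L'$ is completely monotone on $(1,\infty)$, and (14) holds with $\tilde L$ in place of $L$.

The function $v$ is completely monotone in $s$. If $w$ is completely monotone on $(1,\infty)$, then so is $-vw'$, and $-(w\circ s)'=(-vw')\circ s$. By iteration, $w\circ s$ is completely monotone on $(-2/3,\infty)$. This applies to
$$
W''=v\circ s\qquad\text{and}\qquad(\tilde L\circ s)''=\big(v(v\tilde L')'\big)\circ s.
$$
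If a function $H$ has a completely monotone second derivative on this interval, Bernstein's theorem gives a finite measure $\varrho\ge0$ with
$$
H(6+\lambda)-H(6)=H'(6)\lambda+\int_{[0,\infty)}\frac{e^{-\lambda y}-1+\lambda y}{y^2}\,\varrho(dy).
$$
This is Kolmogorov's representation of the cumulant generating function of an infinitely divisible law.

Let $F$ be the convolution of the two laws obtained from $H=W/h$ and $H=\tilde L\circ s$. Its cumulant generating function is $\Psi(6+\lambda)-\Psi(6)$. Its first $m$ moments are those of $G$, so $F^*=G$. For $h=1/n$, the cumulant generating function of its $n$th convolution root tends to $W(6+\lambda)-W(6)$ on a disk, and $W'''(6)\ne0$. This justifies the remark after Theorem 3.

*Step 4: the error.* Let $\hat F,\hat G$ be the characteristic functions. By (14) and Schwarz's lemma,
$$
|\hat F(t)-\hat G(t)|\le C|t|e^{-c/h},\qquad|t|\le\gamma.
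$$
We show that both are at most $Ce^{-c|t|/h}$ in modulus for $|t|\ge\gamma$.

For $\hat G$, shift the contour to $\operatorname{Im}u=\beta\operatorname{sign}t$, with $\beta=\gamma/18$. For real $u$, the real part of $6(u\pm i\beta)-V(u\pm i\beta)$ is at most
$$
W(6)-(u-3)^2+\beta^2u^2/2\le W(6)-(u-3)^2/2+9\beta^2.
$$
Hence $|\hat G(t)|\le Ce^{(9\beta^2-\beta|t|)/h}\le Ce^{-\beta|t|/(2h)}$.

For $\hat F$, the Laplace representation of $s'$ continues $s$ analytically to $\operatorname{Re}x>-2/3$, where it still solves $s^3/3-s=x$. Dropping the second convolution factor gives
$$
|\hat F(t)|\le\exp\Big(-\frac1h\int_0^{|t|}\operatorname{Im}s(6+iu)\,du\Big).
$$
The integrand is positive for small $u>0$. It never vanishes for $u>0$, because a real $s$ gives a real $x$. It tends to infinity, because $s^3\sim3iu$. The bound follows.

Fourier inversion now gives
$$
\|F-G\|\le\frac1{2\pi}\int\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt\le e^{-c/h}.
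$$

*Step 5: the distance from normality.* The variable $(U-3)/\sqrt h$ has density $e^{-P}$, with
$$
P(y)=4y^2+\sqrt h\,y^3+hy^4/12+\text{const}.
$$
Suppose that, along a sequence $h\to0$, its law is within $o(\sqrt h)$ of $N(\mu,\sigma^2)$, with density $\phi_{\mu,\sigma}$. Then $\mu\to0$ and $\sigma^2\to1/8$. By (2), for every fixed $\psi\in C_c^\infty$,
$$
\int\big(P'(y)-(y-\mu)/\sigma^2\big)\psi(y)\phi_{\mu,\sigma}(y)\,dy=o(\sqrt h).
$$
All coefficients of the cubic in parentheses must then be $o(\sqrt h)$. But its coefficient of $y^2$ is $3\sqrt h$. Hence $\delta(G)\ge c\sqrt h$, and Step 4 gives the same bound for $F$. The bound $\delta(F)\le C\sqrt h$ follows from Theorem 1. ∎

**Proof of Theorem 4.** Put $r=2e_K$ and $\eta=n^{-1/2}$. For small $a>0$ let
$$
A(t)=\begin{cases}1+2a\cos(\pi/8)\,t^2+a^2t^4,&K=3,\\1+at^{m-2},&K\ne3.\end{cases}
$$
Define $p$ by $p''=A$ and $p(0)=p'(0)=0$. Prescribe the cumulants through order $r$ to be the derivatives at zero of the Legendre transform of $p$. At least one of those of orders $3,\dots,m$ is nonzero.

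As $a\to0$, the prescribed moments tend to the normal moments. They can therefore be realized by a density $\phi1_{[-T,T]}+w1_{[-1,1]}$, where $w$ is an even polynomial of degree at most $r$. Indeed, the linear moment equations determine $w$, and it is uniformly small when $T$ is large and $a$ is small. By symmetry, the rate function of this density satisfies $I=p+O(t^{r+2})$.

Define polynomials $q_j$ by the formal identity $\sum\eta^jq_j=\log(1+\sum\eta^jQ_j)$. They vanish for odd $j$. Comparing (3) with (4) gives
$$
q_j(x)=-I_{j+2}x^{j+2}+\lambda_jx^j+\text{terms of lower degree},
$$
where $I_j$ and $\lambda_j$ are the Taylor coefficients of $I$ and $\frac12\log I''$. We check that $\deg q_j\le m$ for all $j<r$.

- For $K=2$ we have $r=6$, and only $I_6=0$ is needed.
- For $K=3$ we have $r=10$, and we need $I_8=I_{10}=\lambda_8=0$. The first two hold by construction. Since $A=(1+ae^{i\pi/8}t^2)(1+ae^{-i\pi/8}t^2)$, we have $\lambda_8=-\frac14a^4\cos(\pi/2)=0$.
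- For $K\ge4$ we have $r=2m-4$. The only nonzero cumulant of order between $3$ and $r+1$ has order $m$. So the only nonzero $q_j$ with $j<r$ is $q_{m-2}=Q_{m-2}$, which has degree $m$.

Thus $P_n=-\log\phi-\sum_{j<r}\eta^jq_j$ has degree $m$. Moreover, $P_n''(x)=A_n(\eta x)$, where the polynomials $A_n$ converge coefficientwise to $A$. Hence $P_n''(x)\ge c(1+|\eta x|^{m-2})$ for large $n$.

Consider polynomials $\beta$ of degree at most $m$ with coefficient norm at most $c'\eta^{m-2}$, where $c'$ is small. On this ball $(P_n+\beta)''\ge c/2$, so
$$
e^{-P_n(x)-\beta(x)}\le Ce^{-c''x^2}. \tag{15}
$$
Use Taylor's formula for $|x|\le\log n$ and (15) elsewhere. Together with (3), this gives
$$
|f_n(x)-e^{-P_n(x)}|\le C\eta^r(1+|x|)^{-r-2}. \tag{16}
$$
Since $r\ge m$, the moments of orders $0,\dots,m$ of these two functions differ by $O(\eta^r)$.

By (15), the Jacobian of $\beta\mapsto\big(\int x^je^{-P_n-\beta}\big)_{j=0}^m$ converges, uniformly on the ball, to the nonsingular matrix $-\big(\int x^{i+j}\phi\big)_{i,j=0}^m$. As $\eta^r=o(\eta^{m-2})$, the contraction mapping theorem gives a $\beta=O(\eta^r)$ that matches these moments exactly. Then $f_n^*=e^{-P_n-\beta}$, and (15) and (16) give the stated bound. ∎

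## References

- Barron, A.R., and C. Sheu. "Approximation of Density Functions by Sequences of Exponential Families." *Annals of Statistics* 19 (1991): 1347–1369.
- Blæsild, P., and J.L. Jensen. "Saddlepoint Formulas for Reproductive Exponential Models." *Scandinavian Journal of Statistics* 12 (1985): 193–202.
- Bobkov, S.G., G.P. Chistyakov, and F. Götze. "Stability Problems in Cramér-type Characterization in Case of I.I.D. Summands." *Theory of Probability and Its Applications* 57 (2013): 568–588.
- Calabi, E. "Improper Affine Hyperspheres of Convex Type and a Generalization of a Theorem by K. Jörgens." *Michigan Mathematical Journal* 5 (1958): 105–126.
- Daniels, H.E. "Saddlepoint Approximations in Statistics." *Annals of Mathematical Statistics* 25 (1954): 631–650.
- Daniels, H.E. "Exact Saddlepoint Approximations." *Biometrika* 67 (1980): 59–63.
- Dinh, T.-C., S. Ghosh, H.-S. Tran, and M.-H. Tran. "Gaussian Fluctuations for Spin Systems and Point Processes: Near-optimal Rates via Quantitative Marcinkiewicz's Theorem." arXiv:2107.08469, 2021.
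- Eremenko, A., and A. Fryntov. "Stability in the Marcinkiewicz Theorem." arXiv:2106.14078, 2021.
- Feller, W. *An Introduction to Probability Theory and Its Applications, II*. New York: Wiley, 1971.
- Field, C.A., and F.R. Hampel. "Small-sample Asymptotic Distributions of M-estimators of Location." *Biometrika* 69 (1982): 29–46.
- Harremoës, P. "Maximum Entropy and the Edgeworth Expansion." *IEEE Information Theory Workshop* (2005): 68–71.
- Heilmann, O.J., and E.H. Lieb. "Theory of Monomer-Dimer Systems." *Communications in Mathematical Physics* 25 (1972): 190–232.
- Ibragimov, I.A. "On the Chebyshev–Cramér Asymptotic Expansions." *Theory of Probability and Its Applications* 12 (1967).
- Jörgens, K. "Über die Lösungen der Differentialgleichung $rt-s^2=1$." *Mathematische Annalen* 127 (1954): 130–134.
- Maloshevskii, S.G. "Sharpness of an Estimate of N.A. Sapogov on the Stability Problem of Cramér's Theorem." *Theory of Probability and Its Applications* 13 (1968).
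- Michelen, M., and J. Sahasrabudhe. "Central Limit Theorems and the Geometry of Polynomials." arXiv:1908.09020, 2019.
- Petrov, V.V. *Sums of Independent Random Variables*. Berlin: Springer, 1975.
- Pogorelov, A.V. "On the Improper Convex Affine Hyperspheres." *Geometriae Dedicata* 1 (1972): 33–46.
- Sapogov, N.A. "The Stability Problem for a Theorem of Cramér." *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 15 (1951): 205–218.
- Sapogov, N.A. "The Problem of Stability for J. Marcinkiewicz's Theorem." *Zapiski Nauchnykh Seminarov LOMI* 87 (1979): 104–124.
- Stein, C., P. Diaconis, S. Holmes, and G. Reinert. "Use of Exchangeable Pairs in the Analysis of Simulations." In *Stein's Method: Expository Lectures and Applications*. Institute of Mathematical Statistics, 2004.
- Wu, X., and S. Wang. "Maximum Entropy Approximation of Small Sample Distributions." Working paper, Texas A&M University, 2006.
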